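\documentclass{article}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Mean-Square Influence is the Threshold for\\ Learning at the Independent Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{dagan} studied learning from a single dependent sample under Dobrushin's condition, which limits the influence between observations in every configuration. We determine what can be learned when influence is small only on average. Reveal the $n$ observations in random order, and suppose that the total influence of each newly revealed one has $p$-th moment at most $K^p$. For $1\le p\le2$, we show that every class of VC dimension $d$ converges uniformly at rate $(Kd/n)^{p/(p+2)}$, and that no learning algorithm has a better exponent valid for all $d$. Thus a second moment gives the optimal rate $\sqrt{Kd/n}$, with no logarithmic loss, and no lower moment does.
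\end{abstract}

\section{Introduction}
In statistical learning, \emph{uniform convergence} is the property that the sample averages of all the functions in a class are simultaneously close to their expectations \citep{vc}. It is the basic guarantee for empirical risk minimization. For $n$ independent observations and a class of VC dimension $d$, the largest deviation is of order at most $\sqrt{d/n}$.

Observations taken over time, over space or on a network are rarely independent. When they come with a suitable structure, they can be split into nearly independent parts. This is done by \emph{blocking} for time series \citep{yu}, and by \emph{coloring} for sparse dependency graphs \citep{usunier}. Networked data may have no useful order, and every pair of observations may be dependent. For such data the natural quantity is \emph{influence}: how much the value of one observation changes the conditional laws of the others.

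Influence can be limited in two ways. A \emph{worst-case} condition bounds it for all values of the observations, however unlikely, while an \emph{average-case} condition bounds only its moments. The classical worst-case condition is due to \citet{dobrushin}. Under it, \citet{dagan} proved that VC classes are learnable, and under a stronger condition on log-influences they proved uniform convergence. A recent preprint \citep{ucdd} obtains sharp VC rates under Dobrushin's condition alone. A single rare configuration is enough to violate these assumptions.

\citet{dagan} suggested studying learnability under other types of dependence. In this paper we answer the question for average-case influence. We show that a bound on the mean square of the total influence gives the same rate as an independent sample. For the moments below two we find the optimal exponent, which decreases from $1/2$ to $1/3$.

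Several relaxations of Dobrushin's condition appear in the sampling literature, such as spectral independence \citep{alo,fgyz} and $\ell_\infty$-independence \citep{kks}. These still constrain every conditioning, as do the abstract sufficient conditions of \citet{dagan}. Our mean-square condition follows from spectral independence in the sense of \citet{fgyz}, and it also holds for polynomially mixing Markov chains and for sparse dependency graphs. Our proofs reveal random coordinates, a device from the pinning lemmas of \citet{montanari} and \citet{rt}; see also \citet{ce}. Conditioning on a small subsample and paying for the resulting bias is the idea of the compression argument of \citet{dagan}, and \citet{berti} compare empirical and predictive measures. We know of no earlier bound that gives the independent rate for all VC classes from moments of influence alone.

\section{Preliminaries}
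We consider a random vector $X=(X_1,\dots,X_n)$ with an arbitrary joint law, whose coordinates lie in a standard Borel space $\cZ$. Let $P_n=\frac1n\sum_i\delta_{X_i}$ and $P=\E P_n$. When the marginals are identical, $P$ is the common marginal. For a signed measure $\nu$ we write $\nu f=\int f\,d\nu$. Given a class $\F$ of measurable functions $\cZ\to[0,1]$, we wish to bound
\[
\E\|P_n-P\|_\F,\qquad\text{where }\|\nu\|_\F=\sup_{f\in\F}|\nu f|.
\]
We take $\F$ to be countable, so that finite nets can be selected measurably from a fixed enumeration. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants, which in particular do not depend on $p$. For a signed measure of total mass zero let $|\nu|=\sup_A|\nu(A)|$, and let $\TV(\mu,\mu')=|\mu-\mu'|$.

For $S\subseteq[n]$, denote by $\mu_j^S$ the conditional law of $X_j$ given $X_S=(X_i)_{i\in S}$. The influence of $i\notin S$ on $j$ is the random variable
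\[
t^S_{ij}=\TV\big(\mu_j^{S\cup\{i\}},\mu_j^S\big).
\]
Let $\sigma$ be a uniformly random permutation of $[n]$, independent of $X$, and let $S_k=\{\sigma_1,\dots,\sigma_k\}$. The \emph{total influence} of the $k$-th revealed observation is
\[
I_k=\sum_{j=1}^n\TV\big(\mu_j^{S_k},\mu_j^{S_{k-1}}\big).
\]
For $p,K\ge1$, we say that $X$ has \emph{$(p,K)$-bounded influence} if
\begin{equation}\label{eq:def}
\E I_k^p\le K^p\qquad\text{for all }1\le k\le n/K.
\end{equation}
The expectation is over the revealed index, the conditioning set and the observed values. The condition weakens as $p$ decreases or $K$ increases. Independent samples satisfy it with $K=1$. A sample made of independent groups of sizes $n_1,n_2,\dots$ satisfies it with $K^p=\frac1n\sum_a n_a^{p+1}$, whatever the dependence inside each group. Throughout, we write
\[
m=n/K,\qquad \alpha=\frac{p}{p+2}.
\]

Let $\cE_k$ be the $\sigma$-field generated by $(\sigma_t,X_{\sigma_t})_{t\le k}$. The random measures
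\[
M_k=\E[P_n\mid\cE_k]=\frac1n\sum_j\mu_j^{S_k}
\]
form a martingale from $M_0=P$ to $M_n=P_n$, and
\begin{equation}\label{eq:inc}
|M_k-M_{k-1}|\le I_k/n .
\end{equation}
If $Y$ is a random vector and $\hat Y$ is $\cE_k$-measurable, then $Y-\E[Y\mid\cE_k]=(Y-\hat Y)-\E[Y-\hat Y\mid\cE_k]$. Hence, for the supremum norms used below,
\begin{equation}\label{eq:proxy}
\E\big\|Y-\E[Y\mid\cE_k]\big\|\le2\,\E\|Y-\hat Y\|.
\end{equation}

We use four standard facts. In them $h\ge1$, and $Q_\ell$ is the empirical measure of $\ell$ independent draws from a law $Q$.
\begin{itemize}
\item[(F1)] The expectation of a convex function of the sum of $\ell$ vectors, drawn from a finite list without replacement, is at most its value for draws with replacement \citep{hoeffding,gn}.
\item[(F2)] For a family of at most $e^h$ functions with values in $[-1,1]$, Bernstein's inequality gives $\E\max_g|(Q_\ell-Q)g|\lesssim\sqrt{h\max_gQg^2/\ell}+h/\ell$.
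\item[(F3)] Martingale differences $\xi_t$ with at most $e^h$ coordinates satisfy $\E\|\sum_t\xi_t\|_\infty^2\lesssim h\sum_t\E\|\xi_t\|_\infty^2$. This follows from the $2$-smoothness of the $\ell_{h+1}$ norm \citep{pinelis}.
\item[(F4)] Let $\F$ be a $\{0,1\}$-valued class of VC dimension at most $d$, where $d\ge1$. For every $Q$ and $u\in(0,1]$, it contains a $u$-net in $L_1(Q)$ of size at most $(2/u)^{Cd}$ \citep{haussler}. For fixed points $z_t$ and independent uniform signs $\zeta_t$, we have $\E\|\sum_{t\le\ell}\zeta_t\delta_{z_t}\|_\F\lesssim\sqrt{d\ell}$. For $\ell\ge d$, the relative deviation inequality gives
\[
\E\sup_{f,f'\in\F}\big(Q|f-f'|-2Q_\ell|f-f'|\big)\lesssim\frac{d\log(e\ell/d)}{\ell}.
\]
For the last two bounds see \citet[Sections 3 and 5]{bbl}.
\end{itemize}

\section{Results}
We begin with binary classes.

\begin{Theorem}\label{thm:vc}
Let $1\le p\le2$, let $X$ have $(p,K)$-bounded influence, and let $\F$ be a $\{0,1\}$-valued class of VC dimension at most $d$, where $d\ge1$. Then
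\[
\E\|P_n-P\|_\F\le C\left(\frac{Kd}{n}\right)^{\frac{p}{p+2}}.
\]
In particular, for $p=2$ the bound is $C\sqrt{Kd/n}$.
\end{Theorem}

A martingale inequality for $M_k$ does not suffice, since uniform laws for martingales fail for VC classes as simple as thresholds. We also use the fact that, given $X$, the revealed points are a uniform subsample. The first revealed points select finite nets for $\F$. On each net, we follow the martingale only until the subsample can estimate $P_n$. The first lemma quantifies this trade-off. Both lemmas assume \eqref{eq:def} with $1\le p\le2$.

\begin{lemma}\label{lem:finite}
Let $k\ge0$ and $\ell\ge1$ satisfy $k+\ell\le m$, and let $h\ge1$. Let $G$ be an $\cE_k$-measurable family of at most $e^h$ functions with values in $[-1,1]$, such that $\E\max_{g\in G}P_ng^2\le v$. Then
\[
\E\|P_n-M_k\|_G\lesssim\sqrt{\frac{vh}{\ell}}+\frac h\ell+\frac{h^{1-1/p}\ell^{1/p}}{m}.
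\]
\end{lemma}

\begin{proof}
We split $P_n-M_k$ at $M_{k+\ell}$. The measure
\[
\hat P=\frac1n\sum_{t\le k}\delta_{X_{\sigma_t}}+\frac{n-k}{n\ell}\sum_{k<t\le k+\ell}\delta_{X_{\sigma_t}}
\]
is $\cE_{k+\ell}$-measurable. Given $X$ and $\cE_k$, the family $G$ is fixed, and the second sum is a sample without replacement from the $n-k$ unrevealed points. Their empirical measure $Q$ satisfies $\frac{n-k}{n}Qg^2\le P_ng^2$. Therefore
\[
\E\|P_n-M_{k+\ell}\|_G\overset{(a)}{\le}2\,\E\|P_n-\hat P\|_G\overset{(b)}{\lesssim}\sqrt{vh/\ell}+h/\ell,
\]
where (a) is \eqref{eq:proxy}, and (b) uses (F1), (F2) and Jensen's inequality.

For $k<t\le k+\ell$, the vectors $\xi_t=((M_t-M_{t-1})g)_{g\in G}$ are martingale differences. By \eqref{eq:def} and \eqref{eq:inc}, $\sum_t\E\|\xi_t\|_\infty^p\le V:=\ell(2/m)^p$. Split $\xi_t$ according to whether $\|\xi_t\|_\infty\le a$, and subtract from each part its conditional mean given $\cE_{t-1}$. Applying (F3) to the small parts and the triangle inequality to the large parts gives
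\[
\E\|M_{k+\ell}-M_k\|_G\lesssim\sqrt{h\,a^{2-p}V}+a^{1-p}V .
\]
For $a=(V/h)^{1/p}$, both terms equal $h^{1-1/p}V^{1/p}$.
\end{proof}

Selecting the nets moves the mean from $P$ to $M_k$. By \eqref{eq:def} and \eqref{eq:inc},
\begin{equation}\label{eq:crude}
\E|M_k-P|\le k/m\qquad(k\le m).
\end{equation}
This estimate would cost a logarithmic factor at $p=2$. The second lemma improves it by averaging over the order of revelation. The averaged increment of $M_k$ is itself an empirical mean, so it enjoys further cancellation.

\begin{lemma}\label{lem:bias}
Let $\F$ be as in Theorem~\ref{thm:vc}. If $r=d/m\le1/64$ and $k\le m/2$, then
\[
\E\big\|\E[M_k\mid X]-P\big\|_\F\lesssim\frac km\,r^{(p-1)/6}.
\]
\end{lemma}

\begin{proof}
Fix $t<k$. For $i\notin S_t$ define the signed measure
\[
\nu_i=\frac1n\sum_j\big(\mu_j^{S_t\cup\{i\}}-\mu_j^{S_t}\big).
\]
Given $\cE_t$, it is a function of $X_i$ alone, and it has conditional mean zero. Moreover $M_{t+1}-M_t=\nu_{\sigma_{t+1}}$, so that
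\[
H_t:=\E[M_{t+1}-M_t\mid X,\cE_t]=\frac1{n-t}\sum_{i\notin S_t}\nu_i,
\qquad
\E\,\frac1{n-t}\sum_{i\notin S_t}|\nu_i|^p\le m^{-p}.
\]
Since $\E[M_k\mid X]-P=\sum_{t<k}\E[H_t\mid X]$, it is enough to show that $\E\|H_t\|_\F\lesssim r^{(p-1)/6}/m$.

Let $a=r^{-1/6}/m$, let $\nu_i'=\nu_i\one\{|\nu_i|\le a\}$, and let $U=\frac1{n-t}\sum_{i\notin S_t}\nu'_i$. We have $\E\|H_t-U\|_\F\le a^{1-p}m^{-p}=r^{(p-1)/6}/m$. As $\E[H_t\mid\cE_t]=0$, the same bound holds for $\E\|\E[U\mid\cE_t]\|_\F$. It remains to bound $U-\E[U\mid\cE_t]$.

Let $\ell=\lceil mr^{1/3}\rceil$. Then $\ell\le2mr^{1/3}\le m/2$, so $t+\ell\le m$. For $u\ge t$, the conditional mean $\E[U\mid\cE_u]$ is obtained by integrating each $\nu_i'$ against $\mu_i^{S_u}$. Since $|\nu_i'f|\le a$ for $f\in\F$, and $n-t\ge n/2$,
\[
\E\big\|\E[U\mid\cE_{t+\ell}]-\E[U\mid\cE_t]\big\|_\F\le\sum_{t<u\le t+\ell}\frac{2a\,\E I_u}{n-t}\le\frac{4a\ell}{m}\lesssim ar^{1/3}.
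\]
Next, $\hat U=\frac1\ell\sum_{t<u\le t+\ell}\nu'_{\sigma_u}$ is $\cE_{t+\ell}$-measurable, and so
\[
\E\big\|U-\E[U\mid\cE_{t+\ell}]\big\|_\F\overset{(a)}{\le}2\,\E\|U-\hat U\|_\F\overset{(b)}{\lesssim}a\sqrt{d/\ell}\le ar^{1/3}.
\]
Here (a) is \eqref{eq:proxy}. For (b), condition on $X$ and $\cE_t$, pass to independent draws by (F1), and symmetrize. Each $\nu_i'/a$ is a difference of two probability measures, so by convexity the bound on signed sums of point masses in (F4) applies. Finally, $ar^{1/3}=r^{1/6}/m\le r^{(p-1)/6}/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Let $r=d/m$ and $\eps=r^\alpha$. We may assume that $r\le1/64$, since otherwise the claim is trivial. As $1/3\le\alpha\le1/2$, we have $\sqrt r\le\eps\le1/4$, and by definition $r=\eps^{1+2/p}$. Let $k=\lceil mr^{2/5}\rceil$, so that $d\le k\le 2mr^{2/5}\le m/2$. Since $P_n$ is a function of $X$, Jensen's inequality gives
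\[
\E\|P_n-P\|_\F\le\E\|P_n-M_k\|_\F+\E\big\|\E[M_k\mid X]-P\big\|_\F .
\]
By Lemma~\ref{lem:bias}, the second term is $\lesssim r^{2/5+(p-1)/6}\le\eps$. Here we used $\alpha\le\frac13+\frac29(p-1)\le\frac25+\frac16(p-1)$, which holds on $[1,2]$ by concavity of $\alpha$ in $p$.

We bound the first term by chaining. Let $\hat Q$ be the empirical measure of the first $k$ revealed points, and choose $J$ with $\eps/2<2^{-J}\le\eps$. By (F4), for $0\le j\le J$ there is an $\cE_k$-measurable map $\pi_j:\F\to\F$ that takes at most $e^{Cd(j+1)}$ values and satisfies $\hat Q|f-\pi_jf|\le2^{-j}$. Applying (F1) and (F4) conditionally on $X$, we get
\begin{equation}\label{eq:rel}
\E\sup_{f,f'}\big(P_n|f-f'|-2\hat Q|f-f'|\big)\lesssim\frac{d\log(ek/d)}{k}\lesssim r^{3/5}\log(1/r)\lesssim\eps .
\end{equation}
In particular, $\E\sup_fP_n|f-\pi_Jf|\lesssim\eps$. Since $\pi_J$ is $\cE_k$-measurable, Jensen's inequality gives the same bound with $M_k$ in place of $P_n$. Set $\pi_{-1}f=0$ and $G_j=\{\pi_jf-\pi_{j-1}f:f\in\F\}$. Then
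\[
\E\|P_n-M_k\|_\F\lesssim\eps+\sum_{j=0}^J\E\|P_n-M_k\|_{G_j}.
\]
By \eqref{eq:rel}, the family $G_j$ meets the assumptions of Lemma~\ref{lem:finite} with $h=Cd(j+1)$ and $v=C2^{-j}$. We stop the martingale earlier at finer scales, taking
\[
\ell_j=\Big\lceil\frac{2^{-j/2}d}{4\eps^2}\Big\rceil .
\]
The number inside the ceiling is at least $1$, so $\ell_j\le d/(2\eps^2)\le m/2$. Lemma~\ref{lem:finite} gives
\[
\E\|P_n-M_k\|_{G_j}\lesssim(j+1)\Big(\eps2^{-j/4}+\eps^22^{j/2}+r\eps^{-2/p}2^{-j/(2p)}\Big)\lesssim(j+1)2^{-j/4}\eps,
\]
where the last step uses $\eps\le2^{1-j}$, $r\eps^{-2/p}=\eps$ and $p\le2$. Summing over $j$ completes the proof.
\end{proof}

Suppose that each observation is a labeled example $(x,y)$ with $y\in\{\pm1\}$, and let $\cH$ be a class of classifiers. The \emph{excess risk} of a classifier $g$ is $P\{g(x)\ne y\}-\inf_{g'\in\cH}P\{g'(x)\ne y\}$. Applying Theorem~\ref{thm:vc} to the loss class of $\cH$ gives the following.

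\begin{corollary}\label{cor:erm}
Let $1\le p\le2$, let $X$ have $(p,K)$-bounded influence, and let $\cH$ have VC dimension at most $d$. Then every empirical risk minimizer has expected excess risk at most $C(Kd/n)^{p/(p+2)}$.
\end{corollary}

The learner needs no knowledge of $p$, of $K$, or of the structure of the dependence. We next show that the mean-square condition covers three different models of weak dependence.

\begin{proposition}\label{prop:models}
The sample $X$ has $(2,K)$-bounded influence in each of the following cases.
\begin{enumerate}
\item[(i)] For every $S$ and almost every value of $X_S$, there is a nonnegative matrix $\Psi$, indexed by $[n]\setminus S$ and of spectral radius at most $\eta$, such that $t^S_{ij}\le\Psi_{ij}$ almost surely for all $i\ne j$ outside $S$. Here $K=1+\eta$.
\item[(ii)] $X$ is a Markov chain, and for all $i$ and $s\ge1$ the law of $(X_i,X_{i+s})$ is within total variation distance $\beta(s)$ of the product of its marginals. Here $K=1+\big(32\sum_{s<n}s\beta(s)\big)^{1/2}$.
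\item[(iii)] There is a graph on $[n]$ of maximum degree $\Delta\ge1$, such that $X_U$ and $X_V$ are independent whenever $U$ and $V$ are disjoint and not adjacent. Here $K=6\Delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $S$ and drop it from the notation. If $S_{k-1}=S$ and $\sigma_k=i$, then $I_k\le1+T_i$, where $T_i=\sum_{j\ne i}t_{ij}$ and all indices lie outside $S$. Influence is symmetric on average:
\begin{equation}\label{eq:sym}
\E[t_{ij}\mid X_S]=\E[t_{ji}\mid X_S].
\end{equation}
Indeed, both sides equal the total variation distance between the conditional law of $(X_i,X_j)$ and the product of its marginals.

(i) We combine resolvent weights with Jensen's inequality, a form of Schur's test that \citet{htm} use to bound a transition matrix in a weighted Euclidean norm. Condition on $X_S$, take $s>\eta$, and let
\[
w=(I-\Psi/s)^{-1}\one=\sum_{u\ge0}(\Psi/s)^u\one .
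\]
Then $w\ge\one$ and $\Psi w\le sw$. We have
\begin{align*}
\sum_i\E T_i^2&\overset{(a)}{\le}\sum_i\E\Big[\Big(\sum_{j\ne i}t_{ij}w_j\Big)\Big(\sum_{j\ne i}\frac{t_{ij}}{w_j}\Big)\Big]
\overset{(b)}{\le}s\sum_i\sum_{j\ne i}\frac{w_i}{w_j}\E t_{ij}\\
&\overset{(c)}{=}s\sum_j\frac1{w_j}\sum_{i\ne j}w_i\,\E t_{ji}\overset{(b)}{\le}s^2(n-|S|),
\end{align*}
where (a) is the Cauchy--Schwarz inequality, (b) uses $t_{ij}\le\Psi_{ij}$ and $\Psi w\le sw$, and (c) is \eqref{eq:sym}. Since $\sigma_k$ is uniform outside $S$, the claim follows by letting $s\downarrow\eta$ and using Minkowski's inequality.

(ii) Let $i<j$. If an element of $S$ lies between them, then $t_{ij}=0$. Otherwise write $X_S=(Y,Y')$, where $Y$ precedes $i$ and $Y'$ follows $j$. By the Markov property, the joint law of $(Y,X_i)$ and $(X_j,Y')$ is within $\beta(j-i)$ of the product of their laws. The expected distance between two conditional laws is at most twice the distance between the joint laws. Hence $\mu_j^{S\cup\{i\}}$ is within expected distance $2\beta(j-i)$ of the law of $X_j$ given $Y'$, and by convexity so is $\mu_j^S$. Together with \eqref{eq:sym}, this gives $\E t_{ij}\le4\beta(|i-j|)$ for all $i\ne j$. Now $t_{ij}t_{ij'}\le\min(t_{ij},t_{ij'})$, and at most $8s$ pairs $(j,j')$ have $\max(|i-j|,|i-j'|)=s$. Therefore $\E T_i^2\le32\sum_ss\beta(s)$.

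(iii) Let $k\le n/K$, condition on $\sigma_k=i$, and let $U$ be the component of $i$ in the subgraph induced by $S_k$. If $j\notin S_k$ is not adjacent to $U$, then $X_U$ is independent of $(X_j,X_{S_k\setminus U})$, and $t_{ij}=0$. Thus $I_k\le1+\Delta|U|$. At most $(e\Delta)^s$ connected sets of $s+1$ vertices contain $i$, and each lies in $S_k$ with probability at most $(k/n)^s\le K^{-s}$. So $|U|>s$ has probability at most $2^{-s}$. It follows that $\E|U|^2\le6$ and $(\E I_k^2)^{1/2}\le1+\sqrt6\,\Delta\le K$.
\end{proof}

Case (i) contains $\eta$-spectral independence in the sense of \citet{fgyz}. It also contains Dobrushin's condition. Let $A_{ji}$ bound the total variation change, caused by altering $x_i$, in the law of $X_j$ given all the other coordinates. If $A$ has spectral radius $\rho<1$, then Dobrushin's comparison theorem gives $t^S_{ij}\le\sum_{u\ge1}(A^u)_{ji}$ (\citealp{follmer}; see \citealp[Section 5.1]{kr}). Hence $K=1/(1-\rho)$, and Theorem~\ref{thm:vc} yields the rate $\sqrt{d/((1-\rho)n)}$. Cases (ii) and (iii) are usually treated by blocking and by coloring. In both, the influence under a worst-case conditioning can be of order $n$.

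We turn to real-valued classes. Let $N(u)$ be the smallest number such that, for any $n$ points of $\cZ$, some subset of $\F$ of at most this size approximates every $f\in\F$ within $u$ at all these points.

\begin{Theorem}\label{thm:real}
Let $1\le p\le2$, let $X$ have $(p,K)$-bounded influence, and let $h_j=1+\log N(2^{-j})$. For every $[0,1]$-valued class $\F$ and every integer $J\ge0$,
\[
\E\|P_n-P\|_\F\lesssim2^{-J}+\sum_{j=1}^J2^{-j}\left(\frac{Kh_j}{n}\right)^{\frac p{p+2}}.
\]
\end{Theorem}

\begin{proof}
We again use Lemma~\ref{lem:finite}, but now each net is selected at its own time, and the links are truncated, as in chaining with brackets \citep{ossiander}. Let $u_j=2^{-j}$, $r_j=h_j/m$ and $\eps_j=r_j^\alpha$. We may assume that $r_j\le1/64$ for all $j\le J$. Otherwise we stop just before the first $j$ for which this fails, and use $u_{j-1}\le16u_j\eps_j$.

Let $k_j=\lceil m\sqrt{r_j}\rceil\le m/4$, which is nondecreasing in $j$. Choose an $\cE_{k_j}$-measurable map $\pi_j:\F\to\F$ with at most $N(u_j)$ values, such that $|f-\pi_jf|\le u_j$ on the first $k_j$ revealed points. Put $\pi_0f=0$. Let
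\[
O_j(f)=\{z:|f(z)-\pi_jf(z)|>5u_j\},
\]
and let $g_j(f)$ be $\pi_jf-\pi_{j-1}f$, clipped to $[-15u_j,15u_j]$. If a point lies in none of $O_1(f),\dots,O_{j-1}(f)$, then the first $j-1$ links are not clipped there, and they sum to $\pi_{j-1}f$. Considering the first $j$ for which the point lies in $O_j(f)$, we obtain
\begin{equation}\label{eq:resid}
\Big|f-\sum_{j=1}^Jg_j(f)\Big|\le5u_J+40\sum_{j=1}^Ju_j\one_{O_j(f)}.
\end{equation}

To bound the mass of $O_j(f)$, condition on $X$ and fix a $u_j$-net on the whole sample. Let $f',f''$ be its elements that approximate $f$ and $\pi_jf$. The set $\{i:|f'(X_i)-f''(X_i)|>3u_j\}$ contains every $i$ with $X_i\in O_j(f)$, and it is disjoint from $S_{k_j}$. There are at most $N(u_j)^2$ sets of this form, and a fixed set of size $sn$ is disjoint from $S_{k_j}$ with probability at most $e^{-sk_j}$. A union bound gives
\[
\E\sup_fP_n(O_j(f))\le2h_j/k_j\le2\sqrt{r_j}.
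\]
By Jensen's inequality the same holds for $M_{k_j}$, and then \eqref{eq:crude} gives $\E\sup_fP(O_j(f))\lesssim\sqrt{r_j}\le\eps_j$. So the remainder in \eqref{eq:resid} contributes $\lesssim u_J+\sum_ju_j\eps_j$.

The family $G_j=\{g_j(f)/(15u_j):f\in\F\}$ is $\cE_{k_j}$-measurable and has at most $e^{2h_j}$ members. Apply Lemma~\ref{lem:finite} with $v=1$ and $\ell=\lceil h_j/(4\eps_j^2)\rceil\le m/2$, and use \eqref{eq:crude}:
\[
\E\|P_n-P\|_{G_j}\lesssim\eps_j+\eps_j^2+r_j\eps_j^{-2/p}+k_j/m\lesssim\eps_j .
\]
Multiplying by $15u_j$ and summing over $j$ proves the claim.
\end{proof}

Let $\mathcal R_n(\F)=\sup_{z_1,\dots,z_n}\E\|\frac1n\sum_i\zeta_i\delta_{z_i}\|_\F$ be the usual Rademacher complexity. The covering bound of \citet{alon}, together with the comparison of fat-shattering dimension and Rademacher complexity in \citet{sst}, gives $\log N(u)\lesssim1+n\mathcal R_n(\F)^2u^{-2}\log^2(2n/u)$. Taking $J=\lceil\log_2n\rceil$ in Theorem~\ref{thm:real}, we get the following.

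\begin{corollary}\label{cor:rad}
If $X$ has $(2,K)$-bounded influence, then every $[0,1]$-valued class satisfies
\[
\E\|P_n-P\|_\F\lesssim\sqrt K\,\big(\mathcal R_n(\F)\log^2(2n)+n^{-1/2}\big).
\]
\end{corollary}

It remains to show that the rates for VC classes cannot be improved, by empirical risk minimization or by any other method.

\paragraph{Example} Let $K$ divide $n$, draw $n/K$ independent observations, and repeat each of them $K$ times. Then $I_k\le K$, so the influence is $(p,K)$-bounded for every $p$. The lower bound for independent data \citep{dl} shows that, for $d\ge 2$, every learner has worst-case expected excess risk at least $c\min\{1,\sqrt{Kd/n}\}$. Hence Corollary~\ref{cor:erm} is optimal up to a constant for $p=2$, and higher moments do not help.

\medskip
For $p<2$ we need a different construction.

\begin{Theorem}\label{thm:lower}
Let $1\le p\le2$ and $K\ge2$, and let $B,D\ge1$ be integers with $KB\le n$. There is a finite class $\cH$ of VC dimension at most $B(D+1)$ with the following property. For every learner, possibly randomized and improper, there is an exchangeable sample with $(p,K)$-bounded influence on which its expected excess risk is at least
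\[
c\left(\frac{KB}{n}\right)^{\frac{p}{p+2}\left(1+\frac2D\right)}.
\]
\end{Theorem}

\begin{proof}
A hidden parameter will bias the labels in one of many uncorrelated directions. Ordinary observations then barely change the predictive law until the parameter is almost identified, as in the all-or-nothing phenomenon \citep{nwz}. Before this happens, a rare observation reveals the parameter outright. Such a jump contributes little to the low moments.

\emph{Construction.} Let $\eps=(KB/(64n))^\alpha\le1/4$ and $\kappa=2\eps^2$. Choose a prime $q\in[3\eps^{-2/D},6\eps^{-2/D}]$, and let $L=q^D\ge3\eps^{-2}$. For $\vartheta\in\mathbb F_q^D$, let
\[
\Gamma_\vartheta=\{(u,\langle\vartheta,u\rangle):u\in\mathbb F_q^D\}\subset\mathbb F_q^{D+1}.
\]
Under the uniform law, these $L$ sets have measure $1/q$ and are pairwise independent. Every point other than the origin lies in at most a fraction $1/q\le1/3$ of them.

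Given $\theta=(\theta_1,\dots,\theta_B)\in(\mathbb F_q^D)^B$, we draw an example from $P_\theta$ as follows. First choose a block $b\in[B]$ uniformly; the block is part of the instance. With probability $\kappa$ the example is a \emph{key}: the instance displays $\theta_b$, and the label is a uniform sign. Otherwise the example is \emph{ordinary}: it consists of a point $x\in\mathbb F_q^{D+1}$ and a label $y\in\{\pm1\}$, whose density with respect to the uniform law is $\psi_{\theta_b}$, where
\[
\psi_\vartheta(x,y)=1+\eps y\big(\one_{\Gamma_\vartheta}(x)-\tfrac12\big).
\]
A classifier in $\cH$ selects, in each block, either one set $\Gamma_\vartheta$ or the empty set. It predicts $+1$ on the selected sets, and $-1$ elsewhere, including on keys. The sets $\Gamma_\vartheta$ are $D$-dimensional subspaces, so among any $D+1$ points in one of them, some point lies in every subspace that contains the others. Their VC dimension is therefore at most $D$, and that of $\cH$ is at most $B(D+1)$.

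We consider the product laws $P_\theta^{\otimes n}$, which have $(p,1)$-bounded influence, and their mixture over a uniform $\theta$. Denote the marginal of the mixture by $\bar P$.

\emph{Influence in the mixture.} The conditional law of each unrevealed observation is the posterior mean of $P_\theta$, and the posterior is a product over blocks. Condition on the blocks of the first $k$ revealed observations. Suppose that the $k$-th falls in block $b$, and that $t$ earlier ones fell there. Let $\lambda$ and $\lambda'$ be the posteriors of $\theta_b$ before and after the $k$-th observation. Then
\begin{equation}\label{eq:tau}
I_k\le1+\frac nB\,\tau,\qquad\text{where }\tau=\frac\kappa2\|\lambda'-\lambda\|_1+\frac\eps2\|\lambda'-\lambda\|_2 .
\end{equation}
The first term of $\tau$ accounts for keys. The second accounts for ordinary examples, since by pairwise independence the function $\sum_\vartheta(\lambda'-\lambda)(\vartheta)\one_{\Gamma_\vartheta}$ has $L_2$ norm at most $\|\lambda'-\lambda\|_2$.

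Let $\mathcal N$ be the event that none of the $t$ earlier observations is a key. Outside $\mathcal N$ we have $\tau=0$. If the new observation is a key, then $\tau\le\kappa+\eps\le2\eps$. If it is ordinary, then $|\lambda'-\lambda|\le2\eps\lambda$ coordinatewise, because the densities $\psi_\vartheta$ are at least $1/2$ and differ by at most $\eps$. In this case $\tau\le2\eps^3+\eps^2\|\lambda\|_2$.

On $\mathcal N$, $\lambda(\vartheta)$ is proportional to the product $W_\vartheta$ of $\psi_\vartheta$ over the $t$ earlier observations. We have
\[
\E\big[\one_{\mathcal N}\|\lambda\|_2^2\big]\overset{(a)}{=}\E\big[\one_{\mathcal N}\lambda(\theta_b)\big]
\overset{(b)}{\le}\frac{1}{(L-1)^2}\,\E\Big[\one_{\mathcal N}\sum_{\vartheta\ne\theta_b}\frac{W_{\theta_b}}{W_\vartheta}\Big]
\overset{(c)}{\le}\frac{(1-\kappa)^t(1+\kappa)^t}{L-1}\le\eps^2 .
\]
Here (a) holds because $\lambda$ is the conditional law of $\theta_b$. Step (b) uses $\lambda(\theta_b)\le W_{\theta_b}/\sum_{\vartheta\ne\theta_b}W_\vartheta$ and the inequality between the arithmetic and harmonic means. Step (c) uses
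\[
\int\frac{\psi_{\theta_b}^2}{\psi_\vartheta}=1+\int\frac{(\psi_{\theta_b}-\psi_\vartheta)^2}{\psi_\vartheta}\le1+\kappa .
\]
By Minkowski's inequality, and since $1\le p\le2$,
\[
(\E\tau^p)^{1/p}\le2\eps\kappa^{1/p}+3\eps^3\le7\eps^{1+2/p}=\frac{7KB}{64n}.
\]
With \eqref{eq:tau}, this gives $(\E I_k^p)^{1/p}\le1+7K/64\le K$.

\emph{Excess risk.} Fix $\theta$ and any classifier $g$. Under $P_\theta$ we compare $g$ with the member of $\cH$ that selects $\Gamma_{\theta_b}$ in each block, and under $\bar P$ we compare it with the constant $-1$. Keys contribute nothing to either comparison. Ordinary instances have the same law in both, so we can add the two differences of conditional risk pointwise.

Under $P_\theta$, disagreeing with the comparator costs $\eps/2$ at every ordinary instance. Under $\bar P$, predicting $+1$ costs at least $\eps/2-\eps/3=\eps/6$ away from the origin, and gains $\eps/2$ at the origin. The two comparators disagree on $\Gamma_{\theta_b}$. Thus the sum is at least $\eps/6$ on $\Gamma_{\theta_b}\setminus\{0\}$, at least $-\eps/2$ at the origin, and nonnegative elsewhere. The origin has measure $1/(qL)$, so the excess risks of $g$ under $P_\theta$ and $\bar P$ add up to at least
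\[
(1-\kappa)\frac{\eps}{6q}\Big(1-\frac4L\Big)\ge\frac{\eps}{8q}.
\]
Now draw $\theta$ uniformly, draw the sample from $P_\theta^{\otimes n}$, and let $g$ be the output of the learner. Unconditionally, the sample follows the mixture. Hence the expected excess risk is at least $\eps/(16q)\ge\eps^{1+2/D}/96$, either under the mixture or under one of the product laws.
\end{proof}

Taking $B=1$ and $D>4p/(2-p)$ shows that, for every $p<2$, the rate $n^{-1/2}$ already fails in a fixed VC dimension. Next, let $Kd\le n$, let $\Lambda=\lceil\log(en/(Kd))\rceil$, and suppose that $d\ge2\Lambda$. Take $D=\Lambda$ and $B=\lfloor d/(\Lambda+1)\rfloor\ge d/(4\Lambda)$. Then $(KB/n)^{2\alpha/D}\ge c$, and we obtain the following.

\begin{corollary}\label{cor:minimax}
Let $1\le p\le2$, $K\ge2$ and $2\Lambda\le d\le n/K$. Under $(p,K)$-bounded influence, the minimax expected excess risk for the hardest class of VC dimension at most $d$ lies between
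\[
c\left(\frac{Kd}{n\Lambda}\right)^{\frac p{p+2}}\qquad\text{and}\qquad C\left(\frac{Kd}{n}\right)^{\frac p{p+2}}.
\]
\end{corollary}

\section{Discussion}
For the expected error of VC classes, worst-case control of influence is no better than mean-square control: each guarantees the rate of $n/K$ independent observations, and no more. Below the second moment, rare and highly informative observations slow down every learner. The spectral conditions in Proposition~\ref{prop:models} supply just the moment that is needed.

The weaker assumption has a cost in confidence. Suppose that the sample is drawn independently from the uniform law on $[0,1]$, except that with probability $n^{-2}$ all its points coincide. It has $(2,3)$-bounded influence, yet thresholds deviate by at least $1/2$ with probability at least $n^{-2}$. Exponential tails therefore do not follow from \eqref{eq:def}.

Three points remain unresolved: the factor $\Lambda$ in Corollary~\ref{cor:minimax} for $p<2$, the exact exponent for $p<2$ in a fixed dimension, and whether the logarithms in Corollary~\ref{cor:rad} can be removed.

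\end{document}
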